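\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}\xspace}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\OSCC}{\mathcal{ALCOSCC}}
\newcommand{\OISCC}{\mathcal{ALCOISCC}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Ef}{\mathfrak{E}}
\newcommand{\Zf}{\mathfrak{Z}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Umc}{\mathcal{U}}
\newcommand{\Vbb}{\mathbb{V}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\ex}[1]{\mathsf{#1}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\nx}{\mathtt{next}\,}
\newcommand{\Rol}{\mathsf{Rol}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Nom}{\mathsf{Nom}}
\newcommand{\JD}{\textsf{JD}\xspace}
\newcommand{\JEPD}{\textsf{JEPD}\xspace}
\newcommand{\AP}{\textsf{AP}\xspace}

\begin{document}
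\title{Expressive Cardinality Restrictions Come for Free over Concrete Domains with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cardinality Restrictions over Concrete Domains with Equality}
\institute{}
\maketitle

\begin{abstract}
The description logic $\OSCC(\Df)$ combines Presburger constraints on role successors with nominals and a concrete domain~$\Df$.
Baader, Borgwardt, De Bortoli and Koopmann proved that its consistency problem is \ExpTime-complete if $\Df$ is $\omega$-admissible and has a constraint satisfaction problem in \ExpTime.
We show that, for \emph{every} $\Df$ with quantifier-free definable equality, this problem is polynomial-time equivalent to consistency in plain $\ALC(\Df)$.
For these domains, it is thus in \ExpTime exactly if the latter problem is, which covers the ordered integers and strings with the prefix order.
The reduction also handles constraints on tuples of successors, as well as inverse roles that do not connect nominals with other elements.
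If a domain as in the earlier theorem is combined with the integers, we obtain \ExpTime-completeness even with least fixpoint definitions and with axioms that bound numbers of successors by feature values, provided that these are all lower bounds or all upper bounds.
Bounds of both kinds, or one quantifier alternation over successors, cause undecidability.
\end{abstract}

\section{Introduction}

Description logics (DLs) offer two ways of talking about quantities.
One can count the role successors of an individual, or one can attach values from a \emph{concrete domain} to individuals and compare them~\cite{BH91}.
The DL $\OSCC(\Df)$ of Baader, Borgwardt, De Bortoli and Koopmann~\cite{BBDK25} can do both at once.
For instance, the concept
\[
  \ex{Firm}\sqcap\suc\big(|\ex{employs}|<2\cdot|\ex{employs}\cap(\ex{baseWage}<\nx\ex{wage})|\big)
\]
describes firms that pay most of their employees more than their base wage.
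The main theorem of~\cite{BBDK25} states that consistency in this DL is \ExpTime-complete if $\Df$ is \emph{\ExpTime-$\omega$-admissible}.
This asks for definable equality, a finite signature, a partition property, amalgamation, compactness, and a constraint satisfaction problem in \ExpTime.
The ordered rationals qualify, but the integers and strings with the prefix order do not.

Without concrete domains, expressive counting is well understood.
Sparse solutions of integer programs~\cite{ES06,KR07} yield \ExpTime upper bounds for $\mathcal{ALCSCC}$~\cite{Ba17} and for Presburger modal logic with nominals~\cite{KPS}.
Such constraints have also been studied together with inverse roles~\cite{BOPT21,LT24} and regular role expressions~\cite{BF22}.

Without expressive counting, a wider range of concrete domains is available.
For $\omega$-admissible domains, decidability of $\ALC(\Df)$ is due to~\cite{LM07,BR22} and the precise complexity to~\cite{BDK24}.
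Integers were treated in~\cite{CT16,LOS20,DQ} and strings in~\cite{DQ23}.
The closest recent work is that of Demri and Gu~\cite{DG26}.
They relax $\omega$-admissibility and prove \ExpTime bounds with nominals and functional roles, or with inverse roles in place of nominals.
They also treat $\mathcal{ALCO}$ over the integers.
Their logics do not have Presburger constraints.

In this paper, we show that the two lines of research can be joined by a single reduction.
We work with the larger DL $\OISCC(\Df)$, which adds inverse roles and Boolean constraints on tuples of neighbours.
Since nominals, inverse roles and counting together are \NExpTime-hard~\cite{To00}, we require ontologies to be \emph{shielded}: a role whose inverse is used may connect nominals only to nominals.
Every ontology without inverse roles is shielded, and so is every ontology without nominals, whatever its ABox.

Our main result is that consistency of shielded $\OISCC(\Df)$ ontologies reduces to consistency in $\ALC(\Df)$ in polynomial time, assuming only that equality is quantifier-free definable in~$\Df$ (Theorem~\ref{thm:transfer}).
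The other five hypotheses of~\cite{BBDK25} can hence be replaced by one that is also necessary, namely that $\ALC(\Df)$ itself is in \ExpTime.
We then combine an \ExpTime-$\omega$-admissible domain with the integers.
In this setting, shielded ontologies stay in \ExpTime even with least fixpoint definitions and with either lower or upper bounds on numbers of successors that are given by feature values (Theorem~\ref{thm:integers}).
In contrast, equations between feature values and cardinalities cause undecidability~\cite{BBDK25}.

Several ingredients of our proofs are known.
Keeping few successors and duplicating them together with their feature values is the approach of~\cite{BBDK25}.
Fixing the data of all named individuals in advance goes back at least to~\cite{SV01}, and copying the values of adjacent individuals into auxiliary features is used in~\cite{LM07,LOS20,DG26}.
What is new is that we never replace feature values by constraint systems while eliminating the counting.
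Instead, a single individual stores the actual values of a whole sparse neighbourhood, so that neither amalgamation nor compactness is needed.
The proofs of the encoding lemmas are given in the appendix.

\section{Preliminaries}

\paragraph{Concrete domains.}
A \emph{concrete domain} is a relational structure $\Df=(D,P_1^D,P_2^D,\dots)$ with at least one predicate.
Predicates have positive arity and are named by finite strings.
A \emph{constraint system} is a set of atoms $P(v_1,\dots,v_k)$ over variables.
It is \emph{complete} if, for each arity~$k$ of the signature, it contains exactly one atom for each $k$-tuple of its variables.
We say that $\Df$ is \JD (jointly diagonal) if some quantifier-free formula $\phi_=(x,y)$ over its predicates defines equality.
Following~\cite{BBDK25}, $\Df$ is \emph{\ExpTime-$\omega$-admissible} if it is \JD, its signature is finite, satisfiability of finite constraint systems is in \ExpTime, and the following hold.
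\begin{description}
\item[\JEPD] For each arity $k$ of the signature, the $k$-ary predicates partition~$D^k$.
\item[\AP] If two finite, complete and satisfiable systems contain the same atoms over their common variables, then their union is satisfiable.
\item[Compactness] A countable system is satisfiable if all its finite subsets are.
\end{description}
The domain $\Zf:=(\mathbb{Z},<,=,(=_c)_{c\in\mathbb{Z}})$ is \JD, but not compact, as the system $\{v_i<v_{i+1},\,v_i<w\mid i\in\Nbb\}$ shows.
All numbers in inputs are written in binary.
The \emph{sum} $\Df\oplus\Ef$ is the two-sorted structure with the predicates of both summands.
We treat sums as concrete domains, where each feature has a fixed sort, atoms respect the sorts, and \JD is required for each sort separately.

\paragraph{The logic $\ALC(\Df)$.}
An interpretation~$\Imc$ has a non-empty domain~$\Delta^\Imc$.
It maps concept names to sets, role names to binary relations, individual names to elements, and \emph{features} to partial functions from $\Delta^\Imc$ to~$D$.
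A \emph{path} is of the form $f$ or $rf$.
At an element~$d$, it denotes the set of $f$-values of~$d$ or of the $r$-successors of~$d$, respectively.
Concepts are built from concept names by $\neg$, $\sqcap$, $\exists r.C$ and the \emph{CD-restrictions} $\exists p_1,\dots,p_k.P$ and $\forall p_1,\dots,p_k.P$.
The latter say that some, respectively every, tuple of values of the paths belongs to~$P^D$.
Both are primitive since we do not assume \JEPD.
A \emph{TBox} is a finite set of concept inclusions (CIs) $C\sqsubseteq C'$, and it is \emph{consistent} if it has a model.
Consistency is \ExpTime-hard already without CD-restrictions~\cite{Sc91}.

\paragraph{Linear equations.}
For Section~\ref{sec:integers}, we need the following bound.
\begin{lemma}[\cite{Po91}]\label{lem:pottier}
Consider $k$ linear equations in $l$ variables whose integer coefficients and constants have absolute value at most~$a$.
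Every componentwise minimal solution in $\Nbb^l$ has entries at most $(1+(l+1)a)^k$.
\end{lemma}

\section{Syntax and Semantics of $\OISCC(\Df)$}

A \emph{role} is a role name~$r$ or its inverse~$r^-$, and $(r^-)^-:=r$.
Each ontology comes with a finite set $\Rol$ that contains all its roles and contains $r$ whenever it contains~$r^-$.
A role~$R$ is \emph{two-way} if $R,R^-\in\Rol$.
The \emph{neighbours} of $d\in\Delta^\Imc$ are the elements~$e$ with $(d,e)\in R^\Imc$ for some $R\in\Rol$.
As in~\cite{BBDK25}, every element must have finitely many neighbours.

\emph{Set terms} are built by $\cap$, $\cup$ and complement~${}^c$ from $\Umc$, roles, concepts and \emph{feature roles} $P(\alpha_1,\dots,\alpha_k)$, where each $\alpha_i$ has the form $f$ or $\nx f$.
At~$d$, the term $\Umc$ denotes the set of all neighbours of~$d$, and complements are relative to this set.
A neighbour~$e$ belongs to~$R$ if $(d,e)\in R^\Imc$, and to~$C$ if $e\in C^\Imc$.
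It belongs to a feature role if all arguments are defined and satisfy~$P$, where $f$ stands for $f^\Imc(d)$ and $\nx f$ for $f^\Imc(e)$.
A \emph{PA expression} has the form $\ell=n_0+n_1|s_1|+\dots+n_k|s_k|$ with $n_i\in\Nbb$ and set terms~$s_i$.

\emph{Concepts} are Boolean combinations of concept names, nominals~$\{a\}$ and two kinds of restrictions.
\begin{itemize}
\item A \emph{$\suc$-restriction} $\suc(\mathfrak{con})$ holds at~$d$ if $\mathfrak{con}$ is true at~$d$.
Here, $\mathfrak{con}$ is a Boolean combination of constraints $\ell<\ell'$, $\ell=\ell'$ and $k\mid\ell$ with $k\ge1$.
We write $s\subseteq t$ for $|s\cap t^c|=0$.
\item A \emph{neighbour restriction} $\exists x_1{:}s_1,\dots,x_k{:}s_k.\,\Theta$ holds at~$d$ if some neighbours $x_i\in s_i$, not necessarily distinct, satisfy~$\Theta$.
Here, $\Theta$ is a Boolean combination of atoms $P(t_1,\dots,t_l)$ and $\ex{def}(t)$ over terms $f$, evaluated at~$d$, and $f(x_i)$.
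The atom $\ex{def}(t)$ says that $t$ is defined, and atoms with an undefined argument are false.
For $k=0$, we just write~$\Theta$.
\end{itemize}
Neighbour restrictions express both kinds of CD-restrictions.
They can also relate several features of the same neighbours, as in
\[
\neg\exists x{:}\ex{employs},y{:}\ex{employs}.\,\big(\ex{grade}(x)=\ex{grade}(y)\wedge\ex{wage}(x)<\ex{wage}(y)\big).
\]

An \emph{ontology}~$\Omc$ consists of $\Rol$, a TBox, and a finite \emph{ABox} of assertions $C(a)$, $r(a,b)$, $a\ne b$ and~$\Theta$, where $\Theta$ is now built over terms~$f(a)$.
We do not make the unique name assumption.
Let $\Ind$ be the set of individual names in~$\Omc$, and $\Nom\subseteq\Ind$ the set of those that occur in a nominal.
An element $a^\Imc$ is \emph{named} if $a\in\Ind$, and \emph{nominal} if $a\in\Nom$.

\begin{definition}
An ontology is \emph{shielded} if, for every $a\in\Nom$ and every two-way role~$R$, it contains the CI $\{a\}\sqsubseteq\suc\big(R\subseteq\bigcup_{b\in\Nom}\{b\}\big)$.
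\end{definition}
In a model of a shielded ontology, no two-way role connects a nominal and a non-nominal element, in either direction.

We write $\OSCC(\Df)$ for the fragment without inverse roles.
It contains the logic of~\cite{BBDK25}.
There, $\Umc$ also includes successors for role names that do not occur in the ontology, and these can be represented by one spare role name in~$\Rol$.

\section{Deciding Consistency}\label{sec:consistency}

Let $\Df$ be \JD and $\Omc$ a shielded ontology.
We may assume that $n:=|\Ind|\ge1$ and that $\Omc$ is \emph{flat}, i.e.\ all concepts in set terms and assertions are concept names or nominals.
To achieve this, we replace any other such concept~$C$ by a fresh name~$A$ and add $A\sqsubseteq C$ and $C\sqsubseteq A$.

A \emph{label} consists of a set of concept names and nominals of~$\Omc$ and a partial map from the features of~$\Omc$ to~$D$.
An \emph{edge type} is a subset of~$\Rol$.
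Edge types $\sigma,\sigma'$ \emph{mirror} each other if, for all two-way roles~$R$, we have $R\in\sigma$ iff $R^-\in\sigma'$.
In an interpretation, each element~$d$ has a label $\lambda(d)$, and each pair has an edge type $\tau(d,e):=\{R\in\Rol\mid(d,e)\in R^\Imc\}$, which mirrors $\tau(e,d)$.

\begin{definition}
A \emph{link} is a pair of a non-empty edge type and a label.
A \emph{star} is a label together with a finite multiset of links.
The \emph{star of~$d$} has the label $\lambda(d)$ and one link $(\tau(d,e),\lambda(e))$ for each neighbour~$e$ of~$d$.
\end{definition}
Since $\Omc$ is flat, its concepts can be evaluated in any star, with links in place of neighbours.
An interpretation is a model of the TBox iff the stars of all its elements satisfy the TBox.

We call a set term~$s$ \emph{counted} if $s=\Umc$ or $|s|$ occurs in~$\Omc$.
Let $N_s$ be the number of counted terms, $N_v$ the total number of variables bound in neighbour restrictions of~$\Omc$, and $q:=N_v+4N_s^2$.
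The next lemma uses the exchange argument of Eisenbrand and Shmonin~\cite{ES06}.

\begin{lemma}\label{lem:sparse}
Let $d\in\Delta^\Imc$ and $F\subseteq\Delta^\Imc$.
There are at most~$q$ neighbours $e_j\notin F$ of~$d$ and numbers $m_j\ge1$ with the following property.
The star with label $\lambda(d)$, one link for each neighbour of~$d$ in~$F$, and $m_j$ copies of the link of each~$e_j$ agrees with the star of~$d$ on the cardinalities of all counted terms and on all neighbour restrictions of~$\Omc$.
\end{lemma}
\begin{proof}
Choose witnesses for all neighbour restrictions that hold at~$d$, and keep those outside~$F$ with multiplicity~$1$.
Let $E$ be the set of the other neighbours outside~$F$.
For $e\in E$, let $\chi_e\in\{0,1\}^{N_s}$ indicate the counted terms that contain~$e$.
Choose numbers $m_e\in\Nbb$ with $\sum_{e\in E}m_e\chi_e=\sum_{e\in E}\chi_e$ such that $H:=\{e\mid m_e>0\}$ has minimal size~$h$.

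Suppose that two different sets $H_1,H_2\subseteq H$ have the same sum of vectors~$\chi_e$.
We may assume them to be disjoint, and then the coordinate of~$\Umc$ shows that both are non-empty.
Subtracting $\min_{e\in H_1}m_e$ from all multiplicities in~$H_1$ and adding it to those in~$H_2$ contradicts the minimality of~$h$.
Hence $2^h\le(h+1)^{N_s}$.
Since $\log_2(h+1)\le2\sqrt h$, we get $h\le4N_s^2$.

Keeping each $e\in H$ with multiplicity~$m_e$ preserves all cardinalities.
True neighbour restrictions retain their witnesses, and false ones remain false because no new link appears.
\qed
\end{proof}

We next describe the named part of a model and the sparse neighbourhood of one element.
Both descriptions contain actual values from~$D$.

\begin{definition}
A \emph{core} consists of a map $\nu\colon\Ind\to\{1,\dots,n\}$, for which we set $K:=\nu(\Ind)$ and $K_0:=\nu(\Nom)$, and of labels~$\lambda_i$ and edge types~$\tau_{ij}$ for $i,j\in K$.
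We require that $\tau_{ij}$ mirrors~$\tau_{ji}$, that $\lambda_i$ contains a nominal~$\{a\}$ of~$\Omc$ iff $\nu(a)=i$, and that the ABox holds in the interpretation with domain~$K$ given by these data.
\end{definition}

\begin{definition}
A \emph{view} consists of a core, a \emph{position} $\pi\in K\cup\{0\}$, an \emph{own label}~$\lambda$, $n$ \emph{named slots}, one \emph{parent slot} and $q$ \emph{child slots}.
Each slot holds an edge type and a label, and is \emph{used} if this edge type is non-empty.
Each child slot also holds a second edge type, its \emph{return type}.
We require the following.
\begin{description}
\item[\textup{(V1)}] The $i$-th named slot has the label~$\lambda_i$ if $i\in K$, and is unused otherwise.
\item[\textup{(V2)}] If $\pi\in K$, then $\lambda=\lambda_\pi$, the parent slot is unused, and the $i$-th named slot has the edge type~$\tau_{\pi i}$ for $i\in K$.
If $\pi=0$, then $\lambda$ contains no nominal, no named slot contains a two-way role, and the named slots outside~$K_0$ are unused.
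\item[\textup{(V3)}] The return type of a used child slot mirrors its edge type, and is empty if $\pi\in K_0$.
\item[\textup{(V4)}] There are multiplicities $m_j\ge1$ for the used child slots such that the TBox is satisfied by the star with label~$\lambda$, one link for each used named or parent slot, and $m_j$ links for each used child slot~$j$.
\end{description}
A non-empty set~$\Vbb$ of views with a common core is \emph{closed} if
\begin{description}
\item[\textup{(C1)}] every $i\in K$ is the position of some view in~$\Vbb$, and
\item[\textup{(C2)}] for every view in~$\Vbb$ with own label~$\lambda$ and each of its used child slots, with label~$\mu$ and return type~$\bar\sigma$, some view in~$\Vbb$ has position~$0$, own label~$\mu$ and parent slot $(\bar\sigma,\lambda)$.
\end{description}
\end{definition}

Closed sets are in general infinite.
We show that they are sound and complete for consistency.

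\begin{lemma}\label{lem:sound}
If there is a closed set of views, then $\Omc$ is consistent.
\end{lemma}
\begin{proof}
We build a forest whose nodes carry views from the closed set.
Its roots are the numbers $i\in K$, each with a view of position~$i$.
For every node~$u$, we choose multiplicities according to (V4).
For each used child slot~$j$, we give~$u$ exactly $m_j$ new children, which carry a view provided by~(C2).
Edge types are assigned as follows:
\begin{enumerate}
\item $\tau(i,j):=\tau_{ij}$ for roots $i,j$;
\item if $v$ is a child of~$u$, then $\tau(u,v)$ is the edge type of the slot that created~$v$;
\item if $v$ is a child of $u\notin K_0$, then $\tau(v,u)$ is the return type of that slot;
\item if $v$ is not a root and $i\in K_0$, then $\tau(v,i)$ is the edge type in the $i$-th named slot of~$v$.
\end{enumerate}
No pair is covered twice, and all remaining pairs get the empty edge type.

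We claim that $\tau(u,v)$ always mirrors $\tau(v,u)$.
For two roots, this holds by the definition of a core, and for a node $u\notin K_0$ and its child, by~(V3).
If $i\in K_0$ and $v$ is not a root, then $\tau(v,i)$ contains no two-way role by~(V2).
Neither does $\tau(i,v)$, which is empty or mirrors the empty type by~(V3).
In all other cases, both types are empty.

Let $\Imc$ have the nodes as its domain, with $a^\Imc:=\nu(a)$ and $r^\Imc:=\{(u,v)\mid r\in\tau(u,v)\}$, and with concept names and features given by the own labels.
By the claim, $\tau(u,v)$ is the edge type of $(u,v)$ in~$\Imc$, including the inverse roles.
By (V2) and the definition of a core, the own label of a node is its label in~$\Imc$, including the nominals, and the ABox is satisfied.

The neighbours of a root are its children and the roots given by its used named slots.
The neighbours of any other node are its children, the elements of~$K_0$ given by its used named slots, and its parent if the parent slot is used.
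In the last case, the parent is not in~$K_0$ by~(V3), so no neighbour is listed twice.
The labels in the slots are those of these neighbours by (V1), (V2) and~(C2).
Thus, the star of each node is the finite star chosen according to~(V4), and $\Imc$ is a model of~$\Omc$.
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Omc$ is consistent, then there is a closed set of views.
\end{lemma}
\begin{proof}
Let $\Imc$ be a model of~$\Omc$.
We identify its named elements with numbers in $\{1,\dots,n\}$.
Their labels and edge types form a core.
Let $\bar\tau(d,e):=\emptyset$ if $d$ is nominal, and $\bar\tau(d,e):=\tau(e,d)$ otherwise.

Given $d\in\Delta^\Imc$ and a set $F\supseteq K_0$, the \emph{child slots for $d$ and~$F$} are obtained from Lemma~\ref{lem:sparse}.
The $j$-th one holds $(\tau(d,e_j),\lambda(e_j))$ with return type $\bar\tau(d,e_j)$, and the surplus slots are unused.
These return types mirror the edge types.
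Indeed, if $d$ is nominal, then $\tau(d,e_j)$ contains no two-way role, because $e_j$ is not nominal and $\Omc$ is shielded.

We define two kinds of views, in which the labels of named slots are as in~(V1).
\begin{itemize}
\item For $d\in K$, the view~$V_d$ has position~$d$.
Its own label, named slots and parent slot are as prescribed by~(V2), and it has the child slots for $d$ and~$K$.
\item For $d\notin K_0$ and $d'\in\Delta^\Imc$, the view $V_{d',d}$ has position~$0$, own label~$\lambda(d)$, and parent slot $(\bar\tau(d',d),\lambda(d'))$.
Its $i$-th named slot has the edge type $\tau(d,i)$ if $i\in K_0$, and is unused otherwise.
It has the child slots for $d$ and $K_0\cup\{d'\}$.
\end{itemize}
These views satisfy (V1)--(V3), where (V2) for $V_{d',d}$ again uses that $\Omc$ is shielded.
In both cases, each neighbour of~$d$ in the chosen set~$F$ corresponds to exactly one used named or parent slot, and vice versa.
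Hence Lemma~\ref{lem:sparse} yields~(V4).
The views~$V_d$ witness~(C1).
Finally, a child slot obtained from a neighbour~$e_j$ of~$d$ satisfies (C2) due to the view $V_{d,e_j}$.
\qed
\end{proof}

A view consists of polynomially many bits and values, and (C1) and (C2) only move these around.
We capture such conditions by a simple, succinct form of tree constraint automata (cf.~\cite{DQ,DG26}).

\begin{definition}
A \emph{register system} over~$\Df$ consists of
\begin{itemize}
\item finite sets of \emph{bits} and \emph{registers};
\item an \emph{invariant}, which is a Boolean combination of bits and of atoms $P(x_1,\dots,x_k)$ over registers;
\item optionally, a \emph{side condition} $(w,\vec b)\in L$ on the vector~$\vec b$ of all bits, where $w$ is a word and $L$ is a language in \ExpTime;
\item finitely many \emph{steps}, each with a \emph{guard}, bit assignments $y:=\beta$ and register assignments $y:=x$.
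\end{itemize}
The guards and the formulae~$\beta$ are Boolean combinations of bits.
Within a step, nothing is assigned twice, and no register occurs in two right-hand sides.

A \emph{state} maps bits to truth values and registers to~$D$.
A state~$c'$ is a \emph{successor} of~$c$ for a step if, for each of its assignments, the left-hand side has in~$c'$ the value that the right-hand side has in~$c$.
Everything else in~$c'$ is arbitrary.
A \emph{solution} is a non-empty set~$S$ of states that satisfy the invariant and the side condition, such that every $c\in S$ has a successor in~$S$ for each step whose guard holds in~$c$.
\end{definition}
The language~$L$ is fixed in each of our constructions, and only $w$ depends on the input.
The next two lemmas are proved in Appendix~\ref{app:consistency}.

\begin{lemma}\label{lem:encode}
From~$\Omc$, one can compute in polynomial time a register system over~$\Df$ that has a solution iff there is a closed set of views.
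\end{lemma}

\begin{lemma}\label{lem:tbox}
From a register system over a \JD domain~$\Df$, one can compute in polynomial time
\textup{(a)}~a register system without side condition that has a solution iff the given one does, and
\textup{(b)}~an $\ALC(\Df)$ TBox that is consistent iff the given system has a solution.
If equality is a predicate of~$\Df$, all CD-restrictions of this TBox that contain a role have the form $\forall x,ry.{=}$.
\end{lemma}

\begin{theorem}\label{thm:transfer}
Let $\Df$ be a concrete domain that is \JD.
Then consistency of shielded $\OISCC(\Df)$ ontologies, of $\OSCC(\Df)$ ontologies, and of $\ALC(\Df)$ TBoxes are equivalent under polynomial-time many-one reductions.
In particular, the first two problems are \ExpTime-complete iff the third is in \ExpTime.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sound}--\ref{lem:tbox} reduce the first problem to the third, and the second is a special case of the first.
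Every $\ALC(\Df)$ TBox can be written in $\OSCC(\Df)$, so it remains to see that its models can be made finitely branching.
At each element, choose one tuple of witnesses for each subconcept $\exists r.C$ or $\exists\vec p.P$ that holds there and each subconcept $\forall\vec p.P$ that fails there.
Delete all other outgoing edges.
By structural induction, no subconcept changes its extension.
\qed
\end{proof}

Together with~\cite[Theorem~8]{BDK24}, this gives back the main theorem of~\cite{BBDK25}.
It applies equally to all domains for which~\cite{DG26} puts $\ALC(\Df)$ into \ExpTime, since these have an equality predicate.
Strings are a further example.

\begin{corollary}
Let $\Df=(\Sigma^*,\prec,=)$, where $\Sigma$ is a finite alphabet and $\prec$ is the strict prefix order.
Then consistency of shielded $\OISCC(\Df)$ ontologies is \ExpTime-complete.
\end{corollary}
\begin{proof}
The TBox of Lemma~\ref{lem:tbox} forces all features to be total and compares values only within one element or along one role edge.
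It can thus be read as a TBox of the logic $\mathcal{ALCF}^{\mathcal P}(\Df)$, for which concept satisfiability w.r.t.\ TBoxes is in \ExpTime~\cite{DQ23}.
\qed
\end{proof}

\section{Reasoning with Integers}\label{sec:integers}

We now let $\Df$ be \ExpTime-$\omega$-admissible and work over $\Df\oplus\Zf$.
In a register system, the first summand can be removed by the usual abstraction to complete constraint systems~\cite{LM07,BDK24}.
All lemmas of this section are proved in Appendix~\ref{app:integers}.

\begin{lemma}\label{lem:sum}
Whether a register system over $\Df\oplus\Zf$ has a solution can be decided in \ExpTime.
\end{lemma}

The integers allow for two further kinds of axioms.
An \emph{inductive definition} is a list $X_1\Leftarrow C_1,\dots,X_k\Leftarrow C_k$ with distinct concept names~$X_i$.
Each~$C_i$ is built by $\sqcap$ and~$\sqcup$ from
\begin{itemize}
\item the names~$X_j$ and concepts that contain none of them, and
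\item restrictions $\suc(\ell<\ell')$ in which the~$X_j$ occur only directly as set terms, under an odd number of complements in~$\ell$ and an even number in~$\ell'$.
\end{itemize}
If the interpretation of all other symbols is fixed, then $(C_1,\dots,C_k)$ is a monotone operator on $k$-tuples of sets.
An interpretation satisfies the definition if $(X_1^\Imc,\dots,X_k^\Imc)$ is its least fixpoint.
For example,
\[
X\Leftarrow\ex{State}\sqcup\suc\big(|\ex{owns}^-|<2\cdot|\ex{owns}^-\cap X|\big)
\]
collects the states and, recursively, everything that has a majority of such owners.
Reachability along a role can be defined in the same way.
Unlike for the transitive roles shown to cause undecidability in~\cite{BBDK25}, indirect successors do not become neighbours here.
We eliminate definitions by storing approximation stages, in the manner of the signatures of~\cite{SE89}, in integer features.

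\begin{lemma}\label{lem:lfp}
Over $\Df\oplus\Zf$, inductive definitions can be replaced by CIs in polynomial time, preserving consistency and introducing no new roles or nominals.
\end{lemma}

The second kind of axiom relates an integer feature~$f$ to a PA expression~$\ell$.
A \emph{lower bound} has the form $C\sqsubseteq\suc(f\le\ell)$, and an \emph{upper bound} has the form $C\sqsubseteq\suc(\ell\le f)$.
Both require $f$ to be defined and the inequality to hold at all instances of~$C$.
An example is $\ex{Firm}\sqsubseteq\suc(\ex{quota}\le|\ex{employs}\cap\ex{Trainee}|)$.
An ontology is \emph{one-sided} if it does not contain bounds of both kinds.

\begin{lemma}\label{lem:bounds}
From a shielded, one-sided ontology over $\Df\oplus\Zf$ with bounds, one can compute in polynomial time a register system over $\Df\oplus\Zf$ that has a solution iff the ontology is consistent.
\end{lemma}

Applying Lemmas~\ref{lem:lfp}, \ref{lem:bounds} and~\ref{lem:sum} in this order gives the following result.
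It includes the case of the integers alone.

\begin{theorem}\label{thm:integers}
Let $\Df$ be \ExpTime-$\omega$-admissible.
Then consistency of shielded, one-sided $\OISCC(\Df\oplus\Zf)$ ontologies with inductive definitions and bounds is \ExpTime-complete.
\end{theorem}

\section{Undecidable Extensions}

We show that two of our syntactic restrictions are needed for decidability, even without nominals and inverse roles.

\paragraph{Bounds of both kinds.}
The argument used in~\cite{BBDK25} for mixed numerical constraints also applies to bounds.

\begin{theorem}
Consistency of $\OSCC(\Zf)$ ontologies with lower and upper bounds is undecidable.
\end{theorem}
\begin{proof}
Four bounds can state that the instances of a concept satisfy $f=|s|$ and $g=|s|+1$ for a fresh role name~$s$, and hence $g=f+1$.
Given a two-counter machine, we use a concept name for each instruction, features $f_1,f_2$ for the counters, and features $g_1,g_2$ for their next values.
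Zero tests use~$=_0$, and increments and decrements use such bounds.
A jump to~$Q$ is expressed by $\exists x{:}(r\cap Q).\,(f_1(x)=g_1\wedge f_2(x)=g_2)$.
We assert the initial configuration for an individual and declare the halting instruction to be empty.
This ontology is consistent iff the machine does not halt.
\qed
\end{proof}

\paragraph{Alternating quantifiers.}
Neighbour restrictions and their negations have a single block of quantifiers.

\begin{theorem}
If $\Df$ is infinite and \JD, then consistency in the extension of $\OSCC(\Df)$ by concepts $\forall x{:}s\,\exists y{:}s'.\,\Theta$ is undecidable.
\end{theorem}
\begin{proof}
It is undecidable whether a finite set~$\Gamma$ of functional and inclusion dependencies implies another such dependency~$\gamma$ over finite databases~\cite{Mi83,CV85}.
We use a role name for each relation and a feature for each attribute.
Tuples are represented by the successors of an individual~$a$, on which we require all these features to be defined.
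Using~$\phi_=$, a functional dependency becomes a negated neighbour restriction, and an inclusion dependency becomes a concept of the new form.
Neither is affected by duplicate tuples.
We assert for~$a$ the concepts for~$\Gamma$ and the negation of the concept for~$\gamma$.
Every model yields a finite counterexample to the implication, since $a$ has finitely many neighbours.
Conversely, every finite counterexample yields a model, since $D$ is infinite.
\qed
\end{proof}

\section{Conclusion}

Over a concrete domain with quantifier-free definable equality, Presburger constraints, nominals, neighbour restrictions and shielded inverse roles can all be compiled into $\ALC(\Df)$ in polynomial time.
Future decidability results for $\ALC(\Df)$ over such domains therefore carry over to this much larger logic.
Theorem~\ref{thm:transfer} does not extend to unshielded ontologies unless $\ExpTime=\NExpTime$, because the hardness proof in~\cite{To00} only needs finite models.
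We have not addressed the decidability of that case.
It would also be interesting to know whether Theorem~\ref{thm:integers} extends to alternating fixpoints, whose approximation stages need not be finite.

\appendix
\section{Deciding Consistency --- Auxiliary Results}\label{app:consistency}

\begin{proof}[of Lemma~\ref{lem:encode}]
A label is stored in one bit for each concept name and nominal, and in a definedness bit and a register for each feature.
Edge types, $\nu$ and~$\pi$ are stored in bits.
We require two labels to be equal by equating their bits and applying~$\phi_=$ to their registers.
If a formula needs the label found at an index that is itself stored in bits, we add a \emph{selected copy}.
This is a further label, for which the invariant says, for each possible index, that it equals the label there if that index is the stored one.
In this way, the conditions on a core, including the ABox, and (V1)--(V3) become a formula of polynomial size, which we put into the invariant.

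To express (V4), we add a bit $\ex{in}_{j,s}$ for each slot~$j$ and each set term~$s$ of~$\Omc$.
The invariant says that it is true iff slot~$j$ is used and its link belongs to~$s$.
As $\Omc$ is flat, this is a Boolean combination of bits and atoms over the own label and slot~$j$.

The truth value of a neighbour restriction $\rho=\exists x_1{:}s_1,\dots,x_k{:}s_k.\Theta$ in the star of~(V4) does not depend on the multiplicities.
We store it in a bit~$b_\rho$.
We also add two $k$-tuples of slot numbers in binary, a \emph{witness} $\vec w_\rho$ and a \emph{test} $\vec t_\rho$, with selected copies of the labels in these slots.
For either tuple, a formula $\ex{sat}_\rho(j_1,\dots,j_k)$ of polynomial size says that each $j_i$ denotes a slot with $\ex{in}_{j_i,s_i}$, and that the own label and the selected copies satisfy~$\Theta$.
The invariant contains
\[
  b_\rho\to\ex{sat}_\rho(\vec w_\rho)\qquad\text{and}\qquad\neg b_\rho\to\neg\ex{sat}_\rho(\vec t_\rho).
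\]
A step with guard \emph{true} copies the view and~$b_\rho$, and increments $\vec t_\rho$ as one cyclic binary counter.
In every state of a solution, $b_\rho$ is then correct.
If it is true, $\vec w_\rho$ provides witnesses.
If it is false, iterating this step shows that no tuple of slots does.

For multiplicities $\vec m\in\Nbb^q$, the cardinality of~$s$ is $\sum_j\ex{in}_{j,s}\cdot m_j$, where $j$ ranges over all slots and $m_j:=1$ for named and parent slots.
The bits therefore determine a quantifier-free Presburger formula $\Phi(\vec m)$ of polynomial size.
It says that a child slot~$j$ is used iff $m_j\ge1$, and that all CIs hold if each~$\rho$ is evaluated as~$b_\rho$.
The side condition, with $w:=\Omc$, is that $\Phi$ is satisfiable.
This is a problem in NP.
Thus, every state of a solution encodes a view.

Finally, we add steps for (C1) and (C2), all of which copy the core.
For $1\le i\le n$, a step with guard $i\in K$ sets $\pi:=i$.
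For each child slot, a step guarded by this slot being used sets $\pi:=0$, assigns the label of the slot to the own label, and assigns the return type of the slot and the own label to the parent slot.
No register occurs in two right-hand sides of a step.

Given a solution, fix one of its states.
The views encoded by the states with the same core form a closed set.
Conversely, let $\Vbb$ be closed.
We encode views canonically, putting fixed default values into the registers of undefined features and into all bits and registers that a view leaves unspecified.
Let $S$ consist of all states that canonically encode a view in~$\Vbb$, have correct bits~$b_\rho$, and satisfy the invariant.
Each view in~$\Vbb$ has such a state for every choice of tests.
These states satisfy the side condition by~(V4), and the successors for the remaining steps exist by (C1) and~(C2).
Hence $S$ is a solution.
\qed
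\end{proof}

\begin{proof}[of Lemma~\ref{lem:tbox}]
(a) By~\cite{CKS81}, $L$ is decided by an alternating Turing machine in polynomial space.
We may assume that all its computations halt and that non-halting configurations have two successors.
We add bits for one configuration and a \emph{choice bit}.
With the usual cell-wise encoding, each bit of a successor configuration is given by a formula of polynomial size.
The invariant now also says that the configuration is not a rejecting halting one.
We drop the side condition and add three steps, which assign only the configuration.
The first has guard \emph{true} and assigns the initial configuration for $(w,\vec b)$, where $\vec b$ are the old bits.
For $j\in\{0,1\}$, another step assigns the $j$-th successor configuration.
Its guard says that the configuration is universal, or that it is existential and the choice bit is~$j$.

From any state of a solution of the new system, these steps trace an accepting computation tree for $(w,\vec b)$.
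Forgetting the new bits thus gives a solution of the old system.
Conversely, given an old solution, we combine each of its states with each configuration from which the machine accepts.
At existential configurations, we let the choice bit point to a successor from which it accepts.
This is a solution of the new system.

(b) By (a), we may assume that there is no side condition.
We view bits as concept names and registers as features.
A formula~$\beta$ becomes a concept~$\hat\beta$ by replacing each atom $P(\vec x)$ with $\exists\vec x.P$.
The TBox contains $\top\sqsubseteq\hat\psi$ for the invariant~$\psi$.
For each register~$x$, it contains $\top\sqsubseteq\exists x,\dots,x.P\sqcup\neg\forall x,\dots,x.P$ for some predicate~$P$ of its sort, which makes $x$ total.
For each step, with guard~$g$, we take a fresh role name~$r$ and add
\[
\hat g\sqsubseteq\exists r.\top\sqcap\bigsqcap_{y:=\beta}\big((\hat\beta\sqcap\forall r.y)\sqcup(\neg\hat\beta\sqcap\forall r.\neg y)\big)\sqcap\bigsqcap_{y:=x}\ex{Eq}(x,ry).
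\]
Similarly to~\cite{BBDK25}, $\ex{Eq}(x,ry)$ is obtained from a disjunctive normal form of~$\phi_=$.
We substitute the paths $x$ and~$ry$ for its two variables, and replace positive literals $P(\vec p)$ by $\forall\vec p.P$ and negative literals $\neg P(\vec p)$ by $\neg\exists\vec p.P$.
As features are total, this concept implies that the $y$-value of every $r$-successor equals the current $x$-value.
The converse holds at elements with exactly one $r$-successor.

Hence the states of the elements of a model form a solution.
Conversely, a solution becomes a model if we give each state exactly one successor for each step whose guard it satisfies.
\qed
\end{proof}

\section{Reasoning with Integers --- Proofs}\label{app:integers}

\begin{proof}[of Lemma~\ref{lem:sum}]
We first remove the registers of sort~$\Df$.
For each atom $P(\vec x)$ over them, we add a bit $[P(\vec x)]$, which replaces this atom in the invariant.
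There are polynomially many such atoms, since the signature of~$\Df$ is finite.
We add to the side condition that the atoms with true bits form a complete and satisfiable system over all these registers, which can be checked in \ExpTime.
If a step contains the assignments $y_1:=x_1,\dots,y_k:=x_k$ of sort~$\Df$, not necessarily distinct, we add $[P(\vec y)]:=[P(\vec x)]$ for every $k$-ary~$P$.
Then we delete the registers of sort~$\Df$ and their assignments.
A solution of the old system yields one of the new system by evaluating the atoms.

Conversely, unfold a solution of the new system into a countable tree, with one child for each step whose guard holds.
At each node, we give a variable to each deleted register~$y$.
It is the parent's variable for~$x$ if the step leading to this node contained $y:=x$, and is fresh otherwise.
Distinct registers at a node get distinct variables, because no register occurs in two right-hand sides.
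The bits of a node~$v$ thus describe a complete and satisfiable system~$\mathfrak C_v$, which agrees with the system of its parent on their common variables.

We show by induction that the union of the systems~$\mathfrak C_v$ over a finite subtree containing the root is satisfiable.
By \JEPD, a solution of this union extends it to a complete and satisfiable system~$\mathfrak C$.
If we add a leaf~$v$, then all variables shared by $\mathfrak C_v$ and~$\mathfrak C$ belong to the parent of~$v$.
Hence the two systems agree on them, and \AP applies.
By compactness, the union over the whole tree has a solution.
By \JEPD, this solution falsifies all atoms whose bits are false.
Writing its values into the registers gives a solution of the old system.

We are left with a system over~$\Zf$, from which we remove the side condition by Lemma~\ref{lem:tbox}(a).
Demri and Quaas showed that satisfiability in $\mathrm{CTL}(\mathbb Z)$, with constants in binary, is in \ExpTime~\cite[Theorem~5.6]{DQ}.
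This logic extends CTL by formulae $\ex E\,\Theta$, where $\Theta$ is a Boolean combination of $\Zf$-atoms over the current values~$x$ and the next values~$\ex Xx$ of integer variables.
We represent each bit~$y$ by an atom $y=0$ and consider
\[
  \ex{AG}\Big(\ex E\,\psi\wedge\bigwedge_{\text{steps}}\ex E\,\Big(g\to\bigwedge_{y:=\beta}(\ex Xy=0\leftrightarrow\beta)\wedge\bigwedge_{y:=x}\ex Xy=x\Big)\Big),
\]
where $\psi$ is the invariant and $g$ the guard of the step.
If this formula holds at a world, then the valuations of the reachable worlds form a solution.
Conversely, a solution with the universal accessibility relation is a model of the formula.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lfp}]
We treat each definition separately, using fresh integer features $o,h_1,\dots,h_k$.
Let $C_i^<$ result from~$C_i$ by replacing each~$X_j$ with $X_j\cap(\nx h_j<h_i)$ inside $\suc$-restrictions, and with $X_j\sqcap(h_j<h_i)$ elsewhere.
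We replace the definition by the CIs
\[
  \top\sqsubseteq{=_0}(o),\qquad C_i\sqsubseteq X_i,\qquad X_i\sqsubseteq(o<h_i)\sqcap C_i^<\qquad(1\le i\le k).
\]
If $h_i(d)$ is defined, then $d$ satisfies $C_i^<$ iff it satisfies~$C_i$ when each~$X_j$ is read as $Y_j:=\{e\in X_j^\Imc\mid h_j(e)<h_i(d)\}$.

Suppose that $\Imc$ satisfies the definition, and let $X_i^t$ be the $t$-th approximation stage, with $X_i^0=\emptyset$.
Whether $d$ satisfies~$C_i$ depends on the membership in the sets~$X_j$ only of~$d$ and its finitely many neighbours.
Hence $X_i^\Imc=\bigcup_{t\in\Nbb}X_i^t$.
Set $o$ to~$0$ everywhere, and for $d\in X_i^\Imc$ let $h_i(d)$ be the least~$t$ with $d\in X_i^t$.
Then $t>0$ and $Y_j=X_j^{t-1}$, so all new CIs hold.

Conversely, suppose that these CIs hold.
Due to $C_i\sqsubseteq X_i$, the least fixpoint $(Z_1,\dots,Z_k)$ satisfies $Z_i\subseteq X_i^\Imc$.
We show that $d\in X_i^\Imc$ implies $d\in Z_i$, simultaneously for all~$i$, by induction on the positive integer~$h_i(d)$.
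The induction hypothesis gives $Y_j\subseteq Z_j$ for all~$j$.
Since $d$ satisfies~$C_i^<$, monotonicity yields $d\in Z_i$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bounds}]
We flatten the ontology so that the $i$-th bound has a concept name~$A_i$ on its left-hand side and compares $f_i$ with~$\ell_i$.
Bounds are regarded as part of the TBox, and their set terms as counted.
Lemmas~\ref{lem:sound} and~\ref{lem:complete} then hold with the same proofs, because Lemma~\ref{lem:sparse} preserves the label and the exact cardinalities.
We only have to adapt the encoding of~(V4) in Lemma~\ref{lem:encode}.
Let $\Phi(\vec m)$ be the formula constructed there for the ordinary CIs.
Given the bits, each~$\ell_i$ is an affine function of~$\vec m$ with coefficients in~$\Nbb$.

\emph{Decomposing the multiplicities.}
We may assume that the atoms of~$\Phi$ have the form $g(\vec m)\ge0$ or $k\mid g(\vec m)$, where $g$ is affine and has non-negative coefficients in the second case.
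We write $g^\circ$ for the linear part of~$g$.
Call $\vec v\in\Nbb^q$ \emph{stable at} $\vec u\in\Nbb^q$ if
\begin{itemize}
\item $g^\circ(\vec v)\ge0$ for all atoms $g\ge0$ that hold at~$\vec u$,
\item $g^\circ(\vec v)\le0$ for all atoms $g\ge0$ that fail at~$\vec u$, and
\item $k\mid g^\circ(\vec v)$ for all atoms $k\mid g$.
\end{itemize}
In this case, each atom has the same truth value at all points $\vec u+t\vec v$ with $t\in\Nbb$.

We claim that every $\vec m\in\Nbb^q$ can be written as $\vec u+\vec v$, where $\vec v$ is stable at~$\vec u$ and the bit length of~$\vec u$ is bounded by a fixed polynomial in the size of the ontology.
For each atom, take a fresh variable~$z$ and one equation.
For an inequality, this is $g=z$ if it holds at~$\vec m$, and $g=-1-z$ otherwise.
For $k\mid g$, it is $g=kz+(g(\vec m)\bmod k)$.
Then $\vec m$ extends to a solution over~$\Nbb$.
Let $\vec u$ be the first $q$ components of a minimal solution below it, and $\vec v:=\vec m-\vec u$.
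Lemma~\ref{lem:pottier} bounds~$\vec u$.
The difference of the two solutions is a non-negative solution of the homogeneous system, which shows that $\vec v$ is stable at~$\vec u$.
We can thus compute a number $B=2^N-1$, with $N$ polynomial, that bounds $\ell_i(\vec u)$ for all such~$\vec u$ and all~$i$.

\emph{The new encoding.}
For each bound, we add bits for a number $c_i\in\{0,\dots,B\}$, a bit~$\infty_i$, and an integer register~$z_i$.
We assume for now that $z_i=c_i$ holds in every state.
The new side condition says that there are $\vec u,\vec v$ such that $\Phi(\vec u)$ holds, $\vec v$ is stable at~$\vec u$, and, for all~$i$, we have $c_i=\ell_i(\vec u)$ and $\infty_i$ is true iff $\ell_i^\circ(\vec v)>0$.
This is again an existential Presburger condition, and hence in NP.
If the own label contains~$A_i$, the invariant requires that $f_i$ is defined and that
\[
  \infty_i\vee f_i\le z_i\quad\text{(lower bounds)},\qquad z_i\le f_i\quad\text{(upper bounds)}.
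\]
These conditions imply~(V4).
For upper bounds, we take the multiplicities~$\vec u$.
For lower bounds, we take $\vec u+t\vec v$, where $t\in\Nbb$ exceeds all defined values~$f_i$.
Then $\ell_i(\vec u+t\vec v)$ is at least~$c_i$, and it is at least~$t$ if $\infty_i$ is true.

Conversely, let $\vec m$ be as in~(V4), decompose it as $\vec u+\vec v$, and set $c_i$ and~$\infty_i$ accordingly.
For an applicable upper bound, we have $c_i\le\ell_i(\vec m)\le f_i$.
For an applicable lower bound, either $\infty_i$ is true or $f_i\le\ell_i(\vec m)=c_i$.

\emph{Enforcing $z_i=c_i$.}
We add an $N$-bit counter~$y$ and integer registers $z,z^-,z^+$.
The invariant requires $z^-<z<z^+$ and $0\le z\le B$, using two more registers that are fixed by $=_0$ and~$=_B$.
We add the following steps:
\begin{itemize}
\item with guard $y>0$, assign $y:=y-1$ and $z:=z^-$;
\item with guard $y<B$, assign $y:=y+1$ and $z:=z^+$;
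\item for each~$i$, with guard \emph{true}, assign $y:=c_i$ and $z:=z_i$.
\end{itemize}
In all states of a solution, the first step gives $z\ge y$ by induction on~$y$, and the second gives $z\le y$ by induction on $B-y$.
Hence $z=y$, and the steps of the third kind yield $z_i=c_i$.
Conversely, the states obtained from a closed set, with $z_i=c_i$, can be combined with all values of~$y$, setting $z:=y$ and $z^\pm:=y\pm1$.
This provides successors for all new steps and does not affect the old ones.
\qed
\end{proof}

\end{document}
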